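\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\val}{val}
\def\eint#1#2{[\![#1,#2]\!]}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bv}[1]{\mathbf{#1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Game invariance beyond Pisot numeration systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{DPR}, Duch\^ene, Parreau and Rigo gave an algorithm deciding whether a set recognized by a finite automaton in a Pisot numeration system is the set of $\mathcal{P}$-positions of an invariant take-away game. We prove a converse. Let $U$ be a positional numeration system whose expansions form a regular language and whose ratios $U_{i+1}/U_i$ stay away from $1$. On any fixed number $n\ge 2$ of piles, invariance of $U$-recognizable sets is decidable if and only if, for some $q$, the $q$ subsequences $(U_{qi+r})_{i\ge0}$ ultimately satisfy the recurrence given by the minimal polynomial of one Pisot number. In all other such systems, the problem is $\Pi^0_1$-complete. A simple example of the latter is $U_i=2^{i+1}-1$.
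\end{abstract}

\maketitle

\section{Introduction}

A take-away game on $n\ge1$ piles has $\N^n$ as its set of positions. Two players move in turn by subtracting a non-zero vector of $\N^n$, and a player who cannot move loses. The positions that are lost for the player about to move are the $\mathcal{P}$-positions. Following \cite{DR}, a game is {\em invariant} if it has a fixed set of moves, each move $\bv m$ being available from every position $\bv x\ge\bv m$. Vectors are compared componentwise.

\begin{definition}
A set $P\subseteq\N^n$ is {\em invariant} if it is the set of $\mathcal{P}$-positions of some invariant game. In \cite{DPR}, such a set is called $1$-invariant.
\end{definition}

For instance, complementary homogeneous Beatty sequences give invariant sets \cite{LHF}. The non-homogeneous case is studied in \cite{CDR}. To handle more general sets by an algorithm, one describes them by finite automata.

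\begin{definition}\label{def:num}
In this paper, a {\em numeration system} is a sequence $U=(U_i)_{i\ge0}$ of integers with $U_0=1$ and
$$1<\inf_i U_{i+1}/U_i\le\sup_i U_{i+1}/U_i<\infty.$$
The value of a word $w=w_{\ell-1}\cdots w_0$ is $\val(w)=\sum w_iU_i$. A word over $\N$ is {\em greedy} if, for every $j\le\ell$, its suffix of length $j$ has value less than $U_j$. Up to leading zeroes, each integer is the value of a unique greedy word, its {\em expansion}. A subset of $\N^n$ is {\em $U$-recognizable} if a finite automaton accepts the expansions of its elements, the $n$ components being padded to the same length and read in parallel. The system is {\em regular} if $\N$ is $U$-recognizable.
\end{definition}

Let $\textsc{Inv}(U,n)$ be the following problem: given an automaton for a $U$-recognizable set $P\subseteq\N^n$, decide whether $P$ is invariant. Duch\^ene, Parreau and Rigo \cite{DPR} proved that it is decidable when $U$ is a {\em Pisot system}, i.e., when $U$ satisfies the linear recurrence whose characteristic polynomial is the minimal polynomial of a Pisot number. (A Pisot number is a real algebraic integer $>1$ whose other conjugates have modulus $<1$.) The problem makes sense in any regular system, so one may ask how much of this hypothesis is needed. We show that only the following mild relaxation is possible.

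\begin{definition}
A numeration system $U$ is {\em ultimately Pisot} if there are $q\ge1$ and a Pisot number $\alpha$ such that, for each $r\in\eint{0}{q-1}$, the sequence $(U_{qi+r})_{i\ge0}$ satisfies from some index on the recurrence whose characteristic polynomial is the minimal polynomial of $\alpha$.
\end{definition}

Here $\eint{k}{\ell}$ stands for $\{k,\ldots,\ell\}$. If $U$ is regular and $U_{i+1}/U_i$ converges, one can take $q=1$; see Lemma~\ref{lem:pisot}.

\begin{theorem}\label{the:main}
Let $U$ be a regular numeration system, in the sense of Definition~\ref{def:num}, and let $n\ge2$. If $U$ is ultimately Pisot, then $\textsc{Inv}(U,n)$ is decidable. Otherwise, it is $\Pi^0_1$-complete, and in particular undecidable.
\end{theorem}

As an example, let $k\ge 2$ and consider the system whose expansions are the binary words with at least $k-1$ zeroes between any two ones. For $k=2$, this is the Fibonacci system, which describes Wythoff's game. We will see that invariance on two piles is decidable in this system exactly when $k\le4$.

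The first half of Theorem~\ref{the:main} is a routine extension of \cite{FS,BH,DPR}. Our contribution is the second half. It was already known that the {\em method} of \cite{DPR} depends on the Pisot condition. Normalization in a real base is computable by finite automata over all alphabets only for Pisot bases \cite{BF}, and there are regular systems in which addition is not recognizable \cite{Fro,MPR}. Regular systems themselves are characterized in \cite{CK}. These results do not exclude another algorithm for invariance. Neither would the undecidability of a whole first-order theory, of the kind proved for two bases in \cite{Vil,HS}. Indeed, invariance is a single sentence built on the single equation $\bv x+\bv q=\bv p+\bv q'$, where $\bv p,\bv q,\bv q'$ all range over $P$. On the side of games, Larsson and W\"astlund \cite{LW} showed that it is undecidable whether two invariant games with finitely many moves have the same $\mathcal{P}$-positions. There the rules are given and the $\mathcal{P}$-positions are unknown, which is the reverse of our situation.

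Section~\ref{sec:2} shows how to make the invariance of one set depend on a family of tests. Section~\ref{sec:3} collects facts on regular systems and treats the decidable case. In Section~\ref{sec:4}, we prove that in every other system an addition can produce a carry which jumps over a long range of digits and lands in a prescribed place. Section~\ref{sec:5} uses these carries as pointers to check a computation of a Turing machine. Applications are given in Section~\ref{sec:6}.

\section{Stuck positions}\label{sec:2}

We write $A-B=\{\bv a-\bv b\mid \bv a\in A,\ \bv b\in B\}$. An invariant set contains $\bv 0$, and we only consider sets with this property.

\begin{definition}
A position $\bv x\notin P$ is {\em stuck} if $\bv x-\bv p\in P-P$ for every $\bv p\in P$ with $\bv p\le\bv x$.
\end{definition}

\begin{lemma}\cite[Section~4]{DPR}\label{lem:stuck}
A set $P$ containing $\bv0$ is invariant if and only if there is no stuck position.
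\end{lemma}

The reason is that no move may lie in $P-P$, while allowing all other vectors does no harm. The same set $P$ supplies the candidates $\bv p$ and the forbidden moves. The next proposition separates these two roles.

\begin{proposition}\label{pro:tests}
There is an integer $M$ with the following property. Let $Y_j$, $Q_{jl}$, $Q'_{jl}$, for $j\in\eint14$ and $l\in\eint13$, be subsets of $M\N\times\N$. There is a set $P\subseteq\N^2$ containing $\bv0$ which has a stuck position if and only if some $\bv x\in M\N\times\N$ satisfies
\begin{equation}\label{eq:tests}
\forall j\ \ \forall \bv p\in Y_j:\qquad \bv p\le\bv x\ \Longrightarrow\ \bv x-\bv p\in\bigcup_l\,(Q'_{jl}-Q_{jl}).
\end{equation}
The set $P$ is a finite union of translates, by fixed vectors, of the given sets and of $M\N\times\N$, $\{0\}\times\N$ and $\{\bv0\}$.
\end{proposition}

\begin{proof}
We place the sets in suitable residue classes, first described by formal vectors. Let $E=\{0,1,4\}$. Name the $21$ basis vectors of $\mathbb{Z}^{21}$ as $\bv e$, $\bv c_f$ ($f\in E$), $\bv u_j$, $\bv v_{jl}$ and $\bv s$. With all indices running over their ranges, put
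\begin{align*}
R_0&=\{f\bv e,\ f\bv e+\bv c_f\},\\
W&=\{\pm\bv c_f,\pm2\bv c_f\}\cup\{-\bv u_j\}\cup\bigl\{\nu\bv v_{jl},\ \nu(\bv v_{jl}+\bv u_j)\mid\nu\in\{1,-2,2,3,5\}\bigr\}.
\end{align*}
The elements of $R=R_0\cup(\bv s+W)$ are called {\em types}. The types $f\bv e$, $\bv s-\bv u_j$, $\bv s+\bv v_{jl}$ and $\bv s+\bv v_{jl}+\bv u_j$ are {\em partial}, and the others are {\em full}. Note that $\bv s\notin R$, and that an element of $W$ with a non-zero $\bv c_f$-coordinate is a multiple of $\bv c_f$. We need three facts.

\smallskip
(a) {\em If $\bv g$, $\bv g-\bv e$ and $\bv g-4\bv e$ lie in $R-R$, then $\bv g\in R\cup\{\bv s\}$.}

Let $x$ be the $\bv e$-coordinate of $\bv g$. The $\bv e$-coordinates of the three vectors form the set $x-E$, which is not contained in any translate of $E$. We distinguish cases according to the $\bv s$-coordinate of $\bv g$. It is not $-1$, since this would give $x-E\subseteq E$.

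If it is $1$, then $x-E\subseteq-E$, so $x=0$. For each $f\in E$, one of $\bv g-\bv s$ and $\bv g-\bv s+\bv c_f$ then lies in $W$. Suppose $\bv g\notin R$, so that the second possibility holds for all three $f$. If $\bv g$ had a non-zero $\bv c_f$-coordinate, the vectors $\bv g-\bv s+\bv c_{f'}$ for the two indices $f'\ne f$ would both be multiples of $\bv c_f$, which is absurd. Hence $\bv g-\bv s+\bv c_0$ has $\bv c_0$-coordinate $1$, so it equals $\bv c_0$, and $\bv g=\bv s$.

If it is $0$, at least two of the three vectors have a non-zero $\bv e$-coordinate. Such vectors have the form $(f-f')\bv e+\epsilon\bv c_f-\epsilon'\bv c_{f'}$ with $f\ne f'$ and $\epsilon,\epsilon'\in\{0,1\}$. The vector $\bv g-x\bv e$ is not $\bv c_f-\bv c_{f'}$, which allows only one non-zero $\bv e$-coordinate. It is not $-\bv c_f$, which gives $x-E\subseteq E-f$. If it is $\bv c_f$, then $x-E\subseteq f-E$ and $\bv g=f\bv e+\bv c_f$. If it is $\bv0$, then $x-E\subseteq\{0,\pm1,\pm3,\pm4\}$, which forces $x\in E$. In both cases $\bv g\in R$.

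\smallskip
(b) {\em We have $2\bv e\notin R-R$. Each of $\pm\bv e$, $4\bv e$ and $\bv t-\bv e$, for $\bv t$ a partial type in $\bv s+W$, is a difference of two types in only one way. The only such expressions of $\bv u_j$ are $(\bv s+\bv v_{jl}+\bv u_j)-(\bv s+\bv v_{jl})$.}

A non-zero multiple of $\bv e$ can only arise as $f\bv e-f'\bv e$, and these differences are $\pm\bv e,\pm3\bv e,\pm4\bv e$, once each. A second expression of $\bv t-\bv e$ would require $\bv t-\bv s+\bv c_1\in W$, which is false. Finally, $\bv u_j$ must be a difference of two elements of $W$ with the same $\bv c$- and $\bv v$-coordinates. Such a difference is $\bv u_{j'}-\bv u_{j''}$ or $\pm\nu\bv u_{j'}$, and $-1$ is not a value of $\nu$.

\smallskip
(c) {\em If $\bv t$ is a type other than the $\bv s-\bv u_j$, then $\bv s-\bv t=\bv t'-\bv t''$, where $\bv t'$ is full and $\bv t''$ is full or of the form $f\bv e$.}

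For $\bv t\in R_0$, use $\bv s-f\bv e=(\bv s+\bv c_f)-(f\bv e+\bv c_f)$ and $\bv s-(f\bv e+\bv c_f)=(\bv s-\bv c_f)-f\bv e$. For the other types, observe that $\pm1,\pm2$ are differences of elements of $\{\pm1,\pm2\}$, and that $\pm1,\pm2,\pm3,\pm5$ are differences of elements of $\{-2,2,3,5\}$.

\smallskip
Let $\psi:\mathbb{Z}^{21}\to\mathbb{Z}$ be the linear map sending the basis to $1,100,\ldots,100^{20}$, with $\psi(\bv e)=1$ and $\psi(\bv s)=100^{20}$. Let $M=100^{21}$. Then $\psi(R)\subseteq\eint{0}{M-1}$, and $\psi$ is injective modulo $M$ on the vectors with coordinates in $\eint{-49}{49}$. Define $P=\bigcup_{\bv t\in R}P_{\bv t}$ as follows. First,
$$P_{\bv0}=\{0\}\times\N,\qquad P_{\bv e}=\{(1,0)\},\qquad P_{4\bv e}=\{(4,0)\}.$$
For the other types, $P_{\bv t}$ is the translate by $(\psi(\bv t),0)$ of $Y_j$ if $\bv t=\bv s-\bv u_j$, of $Q_{jl}$ if $\bv t=\bv s+\bv v_{jl}$, of $Q'_{jl}$ if $\bv t=\bv s+\bv v_{jl}+\bv u_j$, and of $M\N\times\N$ if $\bv t$ is full.

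Let $\bv z=(z_1,z_2)$ be stuck. Then $z_1\ne0$. Also $z_1\notin\{2,3\}$, as is seen from (b) and $\bv p=(z_1-2,0)$. If $z_1\ge4$, apply (a) using the three points $\bv p=(f,0)$. Including the case $z_1=1$, we get $z_1\equiv\psi(\bv g)\pmod M$ with $\bv g\in R\cup\{\bv s\}$. Since $\bv z\notin P$, the vector $\bv g$ is not a full type. By (b), it is not a partial type either:
\begin{itemize}
\item If $\bv g\in\{\bv e,4\bv e\}$, then $\bv p=\bv0$ gives $\bv z\in P_{\bv g}-P_{\bv0}$, hence $\bv z\in P_{\bv g}$.
\item If $\bv g=\bv0$, then $\bv z-(1,0)\in P_{\bv0}-P_{\bv e}$, hence $z_1=0$.
\item If $\bv g\in\bv s+W$, then $\bv z-(1,0)\in P_{\bv g}-P_{\bv e}$, hence $\bv z\in P_{\bv g}$.
\end{itemize}
Thus $\bv z=\bv x+(\psi(\bv s),0)$ with $\bv x\in M\N\times\N$.

Now take any $\bv z$ of this form. It is not in $P$. Suppose that $\bv p\in P_{\bv t}$ and $\bv p\le\bv z$, where $\bv t$ is as in (c). For any $\bv q\in P_{\bv t''}$ we have $\bv q+\bv z-\bv p\in P_{\bv t'}$, so $\bv z-\bv p\in P-P$. The remaining points of $P$ are $\hat{\bv p}=\bv p+(\psi(\bv s-\bv u_j),0)$ with $\bv p\in Y_j$. As $0<\psi(\bv u_j)<M$, we have $\hat{\bv p}\le\bv z$ if and only if $\bv p\le\bv x$. By (b), $\bv z-\hat{\bv p}\in P-P$ if and only if $\bv x-\bv p\in Q'_{jl}-Q_{jl}$ for some $l$. So $\bv z$ is stuck exactly when \eqref{eq:tests} holds.
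\end{proof}

\section{Regular numeration systems}\label{sec:3}

From now on, $U$ is a fixed regular numeration system and $\mathcal{A}$ is the minimal automaton of its greedy words, leading zeroes allowed. The letters $c$ and $C$, without subscripts, denote positive constants that may change from line to line, and $n$ is used as a running index.

Lowering a digit of a greedy word leaves it greedy, and greedy words of equal length are ordered lexicographically as their values are. There are $U_i$ greedy words of length $i$. Hence $U$ satisfies the recurrence given by the characteristic polynomial of an integer matrix, and it is ultimately periodic modulo every integer. Once $i$ is at least the number of states of $\mathcal{A}$, $U_i$ is an exponential polynomial in $i$ with non-zero bases.

Recognizable sets are effectively closed under Boolean operations and projections. The order is recognizable, hence so is the successor relation. It follows that recognizable sets are effectively closed under translation by a given vector. Congruence classes are recognizable, by the periodicity just mentioned.

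\begin{lemma}\label{lem:growth}
There are $p\ge1$, real numbers $1<\theta<\beta$ and a positive sequence $(\kappa_i)$ of period $p$ such that the following hold.
\begin{enumerate}
\item The words $0^p$ and $0^{2p}$ act in the same way on the states of $\mathcal{A}$.
\item Every binary word whose ones are at mutual distance at least $p$ is greedy.
\item $U_i=\kappa_i\beta^i+\xi_i$, where $\limsup|\xi_i|^{1/i}<\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (1) holds for all multiples of a suitable integer. Property (2) holds as soon as $U_i+U_{i-p+1}\le U_{i+1}$ for all $i\ge p-1$, which is true for large $p$ because $\inf U_{i+1}/U_i>1$.

We use the following fact \cite[Theorem~V.3]{FlS}. For a regular language, there is $p$ such that, on each class modulo $p$, the number of words of length $i$ is ultimately zero or has the form $\Pi(i)\beta^i+O(\mu^i)$, with $\Pi$ a non-zero polynomial and $\mu<\beta$. Choose $p$ satisfying (1) and (2) as well. Since $U$ is increasing, $\beta$ and the degree $k$ of $\Pi$ are the same for all classes, and $\beta>1$. It remains to show that $k=0$.

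Let $a_m$ count the words $w$ of length $m$ such that $w0^p$ is greedy. Then $U_{m+p}/U_p\le a_m\le U_{m+p}$, so $a_m\asymp m^k\beta^m$. Fix a multiple $s$ of $p$ with $a_{m-s}\le a_m/2$ for all large $m$. By (1), exactly $a_{m-s}$ of these words end with $0^s$. In each of the others, decrease the last non-zero digit by one. This gives at least $a_m/(2s)$ distinct words $w'$. If $p$ divides $m$, then $w0^m$ is greedy, and so $w'v$ is greedy for every greedy $v$ of length $m$. Therefore $U_{2m}\ge a_mU_m/(2s)$, i.e., $(2m)^k\ge c\,m^{2k}$. This forces $k=0$.
\end{proof}

We keep this notation. For a word $w$ with integer digits, put
$$r(w)=\sum w_i\kappa_i\beta^i,\qquad \xi(w)=\sum w_i\xi_i,\qquad\text{so that }\val(w)=r(w)+\xi(w).$$
Note that $(\xi_i)$ is a linear recurrence sequence. Recall that such a sequence tends to $0$ only if all its characteristic roots have modulus less than $1$.

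\begin{lemma}\label{lem:pisot}
The system $U$ is ultimately Pisot if and only if $\xi_i\to0$. If moreover $U_{i+1}/U_i$ converges, the definition holds with $q=1$ and $\alpha=\beta$.
\end{lemma}

\begin{proof}
If $U$ is ultimately Pisot, then $U_{qi+r}=c_r\alpha^i+o(1)$. Comparing with Lemma~\ref{lem:growth} on each class modulo $pq$ gives $\xi_i\to0$.

Conversely, let $\xi_i\to0$, and take $q=p$ and $\alpha=\beta^p$. The non-zero characteristic roots of the integer sequence $(U_{qi+r})_i$ are algebraic integers. They are stable under conjugation, with multiplicities. The root $\alpha$ is simple and all others have modulus less than $1$. Every non-zero algebraic integer has a conjugate of modulus at least $1$. So these roots are the conjugates of $\alpha$, all are simple, and $\alpha$ is a Pisot number. If $U_{i+1}/U_i$ converges, then $(\kappa_i)$ is constant and the same argument applies with $q=1$.
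\end{proof}

\begin{proposition}\label{pro:dec}
If $U$ is ultimately Pisot, then invariance of $U$-recognizable sets is decidable, on any number of piles.
\end{proposition}

\begin{proof}
We adapt the usual argument \cite{FS,BH} to show that addition is recognizable. Consider words over a finite set of integer digits, with lengths divisible by $p$. It suffices to prove that those of value $0$ form a regular language. For a word $u$, let $s_u(n)=\val(u0^{pn})$. Since $\sum|\xi_i|<\infty$, we have $s_u(n)=r(u)\beta^{pn}+O(1)$, uniformly in $u$ and $n$. If $\val(uv)=0$ with $|v|=pn$, then $s_u(n)=O(\beta^{pn})$, so $r(u)=O(1)$. The integer sequences $s_u$ satisfy a common recurrence, and for such $u$ their initial terms are bounded. So finitely many of them occur. As $s_u$ determines the set of $v$ with $\val(uv)=0$, the language is regular. The condition of Lemma~\ref{lem:stuck} is first-order in $P$ and $+$, so it can now be decided as in \cite{DPR}.
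\end{proof}

For the other case, we need a standard estimate.

\begin{lemma}\label{lem:lrs}
Let $(\eta_i)$ be a real linear recurrence sequence that does not tend to $0$, and let $F(n)=1+\sum_{i\le n}|\eta_i|$. Then $F$ is unbounded, and the following hold.
\begin{enumerate}
\item If $\rho'>\limsup|\eta_i|^{1/i}$, then $F(n+t)\le C\rho'^{\,t}F(n)$ for all $n,t\ge0$.
\item For every $q\ge1$, there is a set $G$, contained in one class modulo $q$, on which $\eta_i$ has constant sign and such that $\sum_{i\in G,\,i\le n}|\eta_i|\ge cF(n)$ for all large $n$.
\end{enumerate}
Finitely many elements may be removed from $G$ without affecting {\rm(2)}.
\end{lemma}

\begin{proof}
Write $\eta_i=i^k\rho^i(\phi(i)+o(1))$, where $\rho\ge1$ and $\phi(i)=\sum_j\gamma_j\zeta_j^i$ is real, not identically zero, with $|\zeta_j|=1$. Choose $i_0$ with $\phi(i_0)\neq0$. Let $G$ consist of the large $i\equiv i_0\pmod q$ for which every $\zeta_j^i$ is close to $\zeta_j^{i_0}$. This set has bounded gaps, since rotations of a compact group are uniformly recurrent. On $G$, the term $\eta_i$ has the sign of $\phi(i_0)$ and $|\eta_i|\ge c\,i^k\rho^i$. Hence $F(n)$ and the sum in (2) both have the order of $\sum_{i\le n}i^k\rho^i$. All the claims follow.
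\end{proof}

\section{Small carries}\label{sec:4}

In this section and the next, $U$ is not ultimately Pisot. Let $L$ be a multiple of $p$ that is at least the number of states of $\mathcal{A}$, and let $\lambda=\beta^L$. Apply Lemma~\ref{lem:lrs} to $(\xi_i)$ with $q=L$. We get a function $F$ and a set $G\subseteq o+L\N$, where $0\le o<L$. A {\em sparse word} is a binary word whose ones occupy positions $i\ge L$ with $i\equiv o\pmod L$. Such a word is greedy, and we call its value a {\em sparse number}.

\begin{definition}
An integer $a\ge0$ is {\em $k$-open} if its digits below position $k$ vanish and, for every $v\in\eint{0}{U_k-1}$, the expansion of $a+v$ is the digitwise sum of those of $a$ and $v$.

A {\em block} on the interval $[k,k')$ is a quadruple $(a,b,a',b')$ such that $a,a'<U_{k'}$ are $k$-open, $b,b'$ are sparse numbers with all their ones in $[k,k')$, and $a\ge b$. Its {\em carry} is $a-b+b'-a'$.
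\end{definition}

Thus, exchanging $b$ for $b'$ turns $a$ into $a'$ plus the carry. A block on an interval is also a block on any larger interval. Blocks on disjoint subintervals of $[k,k')$ can be added componentwise. The result is a block on $[k,k')$, the expansions are added digitwise, and the carries add up. The aim of this section is the following statement.

\begin{proposition}\label{pro:pointers}
Let $1\le N<m$ and $\ell\ge1$. There are positive multiples of $L$
$$j_1<k_1<j_2<k_2<\cdots<j_m<k_m<j_{m+1}$$
with $k_s-j_s\ge\ell$, and blocks on the intervals $[k_s,j_{s+1})$, whose carries $c_s$ satisfy
$$U_{j_s}\le c_{s+N}\le U_{k_s}-U_{j_s}\qquad\text{for }1\le s\le m-N.$$
\end{proposition}

\subsection{Real values of words}

For a word $w$ with integer digits, let $\val_n(w)=\val(w0^{nL})$. For fixed $w$,
\begin{equation}\label{eq:shift}
\val_n(w)=r(w)\lambda^n+O(\theta^{nL}).
\end{equation}
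Let $\mathcal{W}$ be the set of greedy words ending with $0^L$, taken up to leading zeroes and ordered by value. Write $w^+$ for the successor of $w$ in $\mathcal{W}$. By Lemma~\ref{lem:growth}(1), appending $0^{nL}$ is an increasing bijection from $\mathcal{W}$ to the greedy words ending with $0^{(n+1)L}$.

Let $w=u0^L\in\mathcal{W}$. The integers in $[\val_n(w),\val_n(w^+))$ are those with an expansion $uv$, where $|v|=(n+1)L$. Their number depends only on $n$ and on the state of $\mathcal{A}$ reached by $u$. By \eqref{eq:shift}, the differences $r(w^+)-r(w)$ are therefore non-negative and take finitely many values. Let $C_0$ be the largest one. Moreover, there is a constant $g_0\ge1$, {\em independent of $w$}, such that $r(w^+)>r(w)$ implies $\val_n(w^+)-\val_n(w)\ge U_{(n-g_0)L}$ for large $n$.

Since $r(w)\ge c\val(w)$, at most $CX+1$ words of $\mathcal{W}$ satisfy $r(w)\le X$. For a real number $t\ge0$, let $[t]$ be the largest $w\in\mathcal{W}$ with $r(w)\le t$. Then $r([t]^+)>t\ge r([t])$, and we obtain
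\begin{equation}\label{eq:open}
t-C_0<r([t])\le t,\qquad \val_n([t])\text{ is $(n-g_0)L$-open for all large }n.
\end{equation}

\begin{lemma}\label{lem:many}
For every $H$, there are a real number $t>C_0$ and sparse words $b_1,\ldots,b_H$ such that the numbers $\xi([t+r(b_i)])-\xi(b_i)$ are pairwise distinct.
\end{lemma}

\begin{proof}
Densities of subsets of $[0,\infty)$ refer to Lebesgue measure. Let $D>0$ and let $k$ be a positive multiple of $L$. Suppose that $[t]$ and $[t+D]$ differ at some position $\ge k$. Replacing the last $k$ digits of $[t+D]$ by zeroes gives $w\in\mathcal{W}$ with $t<r(w)\le t+D$. The words of $\mathcal{W}$ ending with $0^k$ are the words $w'0^{k-L}$ with $w'\in\mathcal{W}$, and $r(w'0^{k-L})=\beta^{k-L}r(w')$. So at most $CX\beta^{-k}+1$ of them satisfy $r(w)\le X$. Consequently,
\begin{equation}\label{eq:dens}
\text{the set of such $t$ has upper density at most }CD\beta^{-k}.
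\end{equation}

Let $e_n$ be the sparse word whose ones are at the positions in $G\cap[L,n]$. Then $r(e_n)\le C\beta^n$ and, for large $n$, $cF(n)\le|\xi(e_n)|\le F(n)$. Put $f(t)=\xi([t])$ and
$$\delta_n(t)=f(t+r(e_n))-f(t)-\xi(e_n).$$
Let $T\ge1$ be an integer and $D=T\,r(e_n)$. Choose $k\ge n$ so that the bound in \eqref{eq:dens} is at most $1/2$ and $\beta^{k-n}\le CT$. By Lemma~\ref{lem:lrs}(1), $F(k)\le CT^\sigma F(n)$, where $\sigma=\log\theta/\log\beta<1$ and $C$ depends neither on $T$ nor on $n$.

For $t$ in a set of lower density at least $1/2$, the words $[t]$ and $[t+D]$ agree at all positions $\ge k$. So do all words between them. Hence $f$ varies by at most $CT^\sigma F(n)$ on $[t,t+D]$. On the other hand,
$$\sum_{j=0}^{T-1}\delta_n(t+j\,r(e_n))=f(t+D)-f(t)-T\xi(e_n).$$
Fix $T$, independently of $n$, so large that the right-hand side has modulus at least $T|\xi(e_n)|/2$. Some term on the left then has modulus at least $|\xi(e_n)|/2$, and every term is $O(F(n))$. So there are constants $\epsilon,C_1>0$ such that, for all large $n$, the set
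$$S_n=\{t\mid \epsilon F(n)\le|\delta_n(t)|\le C_1F(n)\}$$
has lower density at least $1/(2T)$.

Choose large indices $n_1,\ldots,n_{2TH}$ with $C_1F(n_i)<\epsilon F(n_{i+1})$. The lower densities of the sets $S_{n_i}$ add up to at least $H$. So some $t>C_0$ belongs to at least $H$ of them. The corresponding numbers $\delta_{n_i}(t)$ are distinct, and the lemma follows by adding $f(t)$ to each.
\end{proof}

\subsection{Switches}

\begin{definition}
A {\em switch} is a quadruple of words $(h,b,h',b')$, where $b,b'$ are sparse, $h=[t+r(b)]$ and $h'=[t+r(b')]$ for some $t>C_0$. Its {\em remainder} is the digitwise combination $w=h-b+b'-h'$.
\end{definition}

Exchanging $(h,b)$ and $(h',b')$ gives a switch with remainder $-w$. By \eqref{eq:open}, we have $r(h)>r(b)$. So, for a given switch, there is $g\ge g_0$ such that, for all large $n$,
\begin{equation}\label{eq:block}
\begin{gathered}
(\val_n(h),\val_n(b),\val_n(h'),\val_n(b'))\text{ is a block}\\
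\text{on }[(n-g_0)L,(n+g)L)\text{ with carry }\val_n(w).
\end{gathered}
\end{equation}

The next step is the pigeonhole argument familiar from the study of small values of polynomials with bounded coefficients; see \cite{Feng} and the references there. Lemma~\ref{lem:many} is what lets us apply it with only two words that are not sparse.

\begin{lemma}\label{lem:cases}
At least one of the following holds.
\begin{itemize}
\item[(I)] There are switches whose remainders have arbitrarily small $r(w)>0$.
\item[(II)] There is a switch whose remainder satisfies $r(w)=0$ and $\val(w)\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $t,b_1,\ldots,b_H$ from Lemma~\ref{lem:many}, and let $h_i=[t+r(b_i)]$. The $H$ numbers $r(h_i)-r(b_i)$ lie in $(t-C_0,t]$. Two of them thus give a switch with $0\le r(w)\le C_0/(H-1)$ and $\xi(w)\ne0$. If $r(w)=0$ for some $H$, then (II) holds. Otherwise (I) holds.
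\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:pointers} in case {\rm(I)}]
Fix $e$ such that $U_j\le\frac12\beta^{j+e}$ for all $j$. Enlarge $\ell$ to a multiple of $L$ such that $U_k-U_j\ge2\beta^{j+e+L}$ whenever $k\ge j+\ell$.

We first choose the intervals up to a common translation. Let $j_1=L$. For $s\le N$, let $k_s=j_s+\ell$ and $j_{s+1}=k_s+L$, and use the zero block. Let $s>N$, and suppose that $j_s$ is known. Choose a switch with remainder $w_s$, where $r(w_s)>0$, and define the integer $n_s$ by
$$\beta^{j_{s-N}+e}\le r(w_s)\lambda^{n_s}<\beta^{j_{s-N}+e+L}.$$
If $r(w_s)$ is small enough, then $(n_s-g_0)L\ge j_s+\ell$. Put $k_s=(n_s-g_0)L$ and $j_{s+1}=(n_s+g)L$, with the constant $g$ of this switch.

Only finitely many switches have been chosen. Now add $ZL$ to all the $j_s$ and $k_s$, with $Z$ large, and use the blocks \eqref{eq:block} with $n=n_s+Z$. By \eqref{eq:shift}, their carries are $(1+o(1))r(w_s)\lambda^{n_s+Z}$ as $Z\to\infty$. With the translated indices, $c_s$ therefore lies between $\frac12\beta^{j_{s-N}+e}$ and $2\beta^{j_{s-N}+e+L}$. This gives the required inequalities.
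\end{proof}

In case (II), we cannot aim each carry freely. We use instead a monotone map whose displacement tends to infinity. Extracting undecidability from such maps is an old idea \cite{Tho,Vil}.

\begin{proof}[Proof of Proposition~\ref{pro:pointers} in case {\rm(II)}]
Let $\eta_n=\val_n(w)$. The last $L$ digits of $w$ vanish, so $\eta_n$ is an exponential polynomial with non-zero bases for all $n\ge0$. Since $\eta_0\ne0$, this integer sequence does not tend to $0$. Since $r(w)=0$, we have $\limsup|\eta_n|^{1/n}<\theta^L$. Take $g$ such that \eqref{eq:block} holds for the switch and for the exchanged one. Apply Lemma~\ref{lem:lrs} to $(\eta_n)$ with $q=2g$, and call $\Phi$ and $G'$ the resulting function and set. After an exchange if necessary, $\eta_n>0$ on $G'$.

Let $A$ be a large constant, and let $n_i$ be the least $n$ with $\Phi(n)\ge A^i$. Below, $i$ is large, and $c$, $C$ depend neither on $i$ nor on $A$. We have $A^i\le\Phi(n_i)\le CA^i$. Call $[n_iL,n_{i+1}L)$ the $i$th {\em slot}. Add up the blocks \eqref{eq:block} for all $n\in G'$ with $n_i+g\le n\le n_{i+1}-g$. Their intervals are disjoint, so we get a block on the $i$th slot. Its carry $d_i$ satisfies
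$$c\,\Phi(n_{i+1}-g)-\Phi(n_i+g)\le d_i\le\Phi(n_{i+1}).$$
Hence $cA^{i+1}\le d_i\le CA^{i+1}$ if $A$ is large.

Put $V_i=U_{n_iL}$. Lemma~\ref{lem:lrs}(1) gives $\theta^{(n_{i+1}-n_i)L}\ge cA$, whence $V_{i+1}/V_i\ge cA^{\log\beta/\log\theta}$. Choose $\gamma$ with $1<\gamma<\log\beta/\log\theta$. We can now fix $A\ge2$ so that, for all large $i$, the $i$th slot has length at least $\ell$ and
$$1\le d_{i+1}/d_i\le A^\gamma\le V_{i+1}/V_i.$$
Define $\chi(i)$ by $V_{\chi(i)}\le d_i<V_{\chi(i)+1}$. Then $\chi(i+1)-\chi(i)\in\{0,1\}$ and $\chi(i)\to\infty$. Moreover $i-\chi(i)\to\infty$, because $d_i=O(A^i)$ while $V_i$ grows at least like $A^{\gamma i}$.

Take $i_1$ large. Let $i_s=i_1+3(s-1)$ for $s\le N$, and choose $i_{s+N}$ inductively with $\chi(i_{s+N})=i_s-2$. Since $i-\chi(i)\to\infty$, we have $i_{N+1}\ge i_N+3$. The increments of $\chi$ are $0$ or $1$, so $i_{s+1}\ge i_s+3$ for all $s$, by induction. Let $[k_s,j_{s+1})$ be the slot $i_s$, with its block, and let $j_1=n_{i_1-2}L$. Then $[j_s,k_s)$ contains the slots $i_s-2$ and $i_s-1$. So $k_s-j_s\ge\ell$ and
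$$U_{j_s}\le V_{i_s-2}\le c_{s+N}<V_{i_s-1}\le\tfrac12U_{k_s}\le U_{k_s}-U_{j_s}.\qedhere$$
\end{proof}

\section{Undecidability}\label{sec:5}

We use the usual encoding of computations by words. From a deterministic Turing machine with a one-way infinite tape, one computes an alphabet $\Theta=\eint{1}{|\Theta|}$, four distinct letters $\#,\iota,\square,\bot$ of $\Theta$ and a map $\varphi:\Theta^3\to\Theta$ with the following property. The machine halts on the empty tape if and only if there are integers $2\le N<m$ and a word $\tau_1\cdots\tau_m$ over $\Theta$ such that
\begin{itemize}
\item[(T1)] $\tau_1\cdots\tau_{N+1}=\#\,\iota\,\square^{N-2}\,\#$ and $\tau_m=\bot$;
\item[(T2)] $\tau_{s+N}=\varphi(\tau_{s-1},\tau_s,\tau_{s+1})$ for $2\le s\le m-N$.
\end{itemize}
The word lists successive configurations on $N-1$ squares, separated by $\#$. The letter $\iota$ is the initial head on a blank square, and $\bot$ is the halted head. The map $\varphi$ is the local update rule. It preserves $\#$, and a head that runs into $\#$ disappears.

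\subsection{Coding by two piles}

Let $M$ be as in Proposition~\ref{pro:tests}. Choose a multiple $K$ of $p$, at least the number of states of $\mathcal{A}$, such that $U_{i+K}\equiv U_i\pmod M$ for all $i\ge K$. Take $L=12MK$ in Section~\ref{sec:4}. All these constants, and $o$, depend only on $U$.

For $z\ge1$, the digit positions in $[zL,(z+1)L)$ form the {\em cell} $z$. Given finite sets of cells $S_0,\ldots,S_{11}$ and $S$, put
$$[S_0,\ldots,S_{11}]=\sum_{i=0}^{11}\ \sum_{z\in S_i}\ \sum_{j=0}^{M-1}U_{zL+(iM+j)K},\qquad\langle S\rangle=\sum_{z\in S}U_{zL+o}.$$
By Lemma~\ref{lem:growth}(2), these sums are greedy expansions. The first one determines its twelve {\em tracks} $S_i$ and is divisible by $M$. Two such codes that use different tracks are added track by track.

A {\em datum} is a tuple $d=(J,\Gamma,B,B',\Lambda)$ of finite sets of cells, subject to the following conditions. Write $J=\{z_1<\cdots<z_{m+1}\}$, and call $\Sigma_s=\eint{z_s}{z_{s+1}-1}$ the $s$th {\em segment}, for $1\le s\le m$. We require that $\Gamma$ be contained in the union of the segments, that $\tau_s=|\Lambda\cap\Sigma_s|$ belong to $\Theta$ for every $s$, and that $\tau_1\cdots\tau_m$ satisfy (T1) for some $N\ge2$. This $N$ is unique.

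For a datum $d$ and $y\in\N$, we define a partial map $\pi$ on $\eint1m$. Let
$$B_s=(B\setminus\Sigma_s)\cup(B'\cap\Sigma_s).$$
Look for the highest cell of $\Gamma$ in which the expansion of $y+\langle B_s\rangle$ has a non-zero digit. If there is one, $\pi(s)$ is the index of its segment. We say that $(d,y)$ is {\em correct} if, for all $1\le s'<s\le m$,
\begin{itemize}
\item[(C1)] if $s=N+1$ and $s'=1$, then $\pi(s)=s'$;
\item[(C2)] if $N<s<m$ and $\pi(s)=s'$, then $\pi(s+1)=s'+1$;
\item[(C3)] if $s>N$, $s'\ge2$ and $\pi(s)=s'$, then $\tau_s=\varphi(\tau_{s'-1},\tau_{s'},\tau_{s'+1})$.
\end{itemize}

\begin{lemma}\label{lem:correct}
A correct pair exists if and only if the machine halts.
\end{lemma}

\begin{proof}
For a correct pair, (C1) and (C2) give $\pi(s+N)=s$ for $1\le s\le m-N$. Then (C3) gives (T2), so the machine halts.

Conversely, let $\tau_1\cdots\tau_m$ satisfy (T1) and (T2). Apply Proposition~\ref{pro:pointers} with $\ell=|\Theta|L$, and let $(a_s,b_s,a'_s,b'_s)$ be the blocks. Let $z_s=j_s/L$, and let $\Gamma$ consist of the cells inside the intervals $[j_s,k_s)$. Define $B$ and $B'$ by $\langle B\rangle=\sum b_s$ and $\langle B'\rangle=\sum b'_s$. Choose $\Lambda$ with $\tau_s$ cells in the $s$th segment. Finally, let $y=\sum(a_s-b_s)\ge0$.

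Let $s>N$ and $s'=s-N$. Then
$$y+\langle B_s\rangle=\Bigl(a'_s+\sum_{i\ge s',\ i\ne s}a_i\Bigr)+\Bigl(c_s+\sum_{i<s'}a_i\Bigr).$$
The first bracket is $k_{s'}$-open and has no non-zero digit in a cell of $\Gamma$. Since $\sum_{i<s'}a_i<U_{j_{s'}}$, the second bracket lies in $[U_{j_{s'}},U_{k_{s'}})$, so its leading digit is in $[j_{s'},k_{s'})$. The two expansions are added digitwise. Thus $\pi(s)=s-N$ for all $s>N$, and $(d,y)$ is correct.
\end{proof}

\subsection{The reduction}

\begin{proposition}\label{pro:red}
From the machine, one can compute an automaton for a $U$-recognizable set $P\subseteq\N^2$ which is invariant if and only if the machine does not halt.
\end{proposition}

\begin{proof}
We group the twelve tracks as $[d,I,d',I']$, where $d,d'$ occupy five tracks each and $I,I'$ one each. A {\em query} for a datum $d$ is a set $I=\{z_{s'},z_s\}$ with $1\le s'<s\le m$.

For a given query, each condition (C$j$) is a disjunction of at most three alternatives. The first involves only $d$ and $I$. The others are among $\pi(s)=s'$, its negation, and $\pi(s+1)=s'+1$. If the finite set $I$ is not a query, we declare the first alternative true and the others false. Missing alternatives are also declared false. The $l$th alternative of (C$j$) then has the form
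$$\bigl(d,\ I,\ y+\langle S_{jl}(d,I)\rangle\bigr)\in\mathcal{R}_{jl},$$
where $S_{jl}(d,I)$ is $\emptyset$, $B_s$ or $B_{s+1}$. The relation $\mathcal{R}_{jl}$ only inspects the tracks and the digits of its third argument; it performs no addition. Being a datum, the maps $S_{jl}$ and the relations $\mathcal{R}_{jl}$ are all expressible in weak monadic second-order logic over digit positions. So automata for them can be computed \cite{Buc}.

With $d$ ranging over data and $I$ over finite sets of cells, define for $j\le3$
\begin{align*}
Y_j&=\{([\emptyset,I,\emptyset,\emptyset],\,0)\},\\
Q_{jl}&=\{([\emptyset,I,d,I],\,\langle S_{jl}(d,I)\rangle)\},\\
Q'_{jl}&=\{([d,\emptyset,d,I],\,v)\mid(d,I,v)\in\mathcal{R}_{jl}\}.
\end{align*}
For $j=4$, let $Y_4=Q_{41}=\{\bv0\}$ and $Q'_{41}=\{([d,\emptyset,\emptyset,\emptyset],y)\mid y\in\N\}$, the remaining sets being empty. All these sets are effectively recognizable subsets of $M\N\times\N$. The set $P$ of Proposition~\ref{pro:tests} is therefore effectively recognizable.

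Condition \eqref{eq:tests} for $j=4$ says that $\bv x=([d,\emptyset,\emptyset,\emptyset],y)$ for a datum $d$. Let $j\le3$, and let $\bv p\in Y_j$ code the set $I$. Let $\bv q\in Q_{jl}$ and $\bv q'\in Q'_{jl}$ be built from $(d_1,I_1)$ and $(d_2,I_2)$. On the first pile, the equation $\bv x+\bv q=\bv p+\bv q'$ reads
$$[d,I_1,d_1,I_1]=[d_2,I,d_2,I_2],$$
that is, $d_1=d_2=d$ and $I_1=I_2=I$. On the second pile, it then reads $v=y+\langle S_{jl}(d,I)\rangle$. Hence $\bv x-\bv p\in Q'_{jl}-Q_{jl}$ if and only if the $l$th alternative of (C$j$) holds for $I$.

If $I$ is a query, then $\bv p\le\bv x$, because the first component of $\bv x$ has a non-zero digit in the higher cell $z_{m+1}$. If $I$ is not a query, the first alternative holds. So \eqref{eq:tests} says exactly that $(d,y)$ is correct. We conclude by Lemma~\ref{lem:stuck}, Proposition~\ref{pro:tests} and Lemma~\ref{lem:correct}.
\end{proof}

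\begin{proof}[Proof of Theorem~\ref{the:main}]
The decidable case is Proposition~\ref{pro:dec}. In the other case, Proposition~\ref{pro:red} shows that $\textsc{Inv}(U,2)$ is $\Pi^0_1$-hard. For $n>2$, replace $P$ by $P\times\{0\}^{n-2}$. A position with a non-empty extra pile is not stuck, as $\bv p=\bv0$ shows, and the other stuck positions are those of $P$.

For the upper bound, a given vector $\bv m\in\N^n$ lies in $P-P$ if and only if $P\cap(P+\bv m)\ne\emptyset$, which is decidable. So we can test whether a given position is stuck. By Lemma~\ref{lem:stuck}, the problem is in $\Pi^0_1$.
\end{proof}

\section{Applications}\label{sec:6}

Most systems in use have a dominant root. For them, Theorem~\ref{the:main} and Lemma~\ref{lem:pisot} show that the hypothesis of \cite{DPR} can be weakened on finitely many terms and no further.

\begin{corollary}\label{cor:dom}
Let $U$ be a regular numeration system with $U_{i+1}/U_i\to\beta$, and let $n\ge2$. Then $\textsc{Inv}(U,n)$ is decidable if and only if $\beta$ is a Pisot number and $U$ ultimately satisfies the recurrence given by the minimal polynomial of $\beta$.
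\end{corollary}

\begin{example}
The canonical system of a Parry number $\beta$ is regular and has dominant root $\beta$; see \cite{MPR}. So invariance on two piles is undecidable in this system whenever $\beta$ is not a Pisot number, and in particular when it is a Salem number. An explicit non-Pisot case, taken from \cite{Fro,MPR}, is $U_i=3U_{i-1}+2U_{i-2}+3U_{i-4}$ with initial values $1,4,15,54$.
\end{example}

\begin{example}
A Pisot growth rate is not enough. For $U_i=2^{i+1}-1$, the greedy words form the language $\{0,1\}^*\cup\{0,1\}^*20^*$. The dominant root is $2$, but $U_{i+1}-2U_i=1$ for all $i$. So $\textsc{Inv}(U,2)$ is undecidable.
\end{example}

\begin{example}
The system of the introduction is given by $U_i=i+1$ for $i<k$ and $U_i=U_{i-1}+U_{i-k}$ for $i\ge k$. For $k=2,3,4$, the polynomial $X^k-X^{k-1}-1$ is the minimal polynomial of a Pisot number, so invariance is decidable. For $k=5$, we have
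$$X^5-X^4-1=(X^3-X-1)(X^2-X+1).$$
The dominant root is the real root of the first factor, which is the smallest Pisot number \cite{Sie}. But $U_{i+3}-U_{i+1}-U_i$ repeats the values $1,0,-1,-1,0,1$. For $k\ge6$, the dominant root is smaller, so it is not a Pisot number. Hence $\textsc{Inv}(U,2)$ is undecidable for every $k\ge5$.
\end{example}

For balanced periodic binary words, it is shown in \cite{DPR} that invariance can be checked on an explicit square of positions. Since we can test whether a given position is stuck, Theorem~\ref{the:main} rules out any such bound outside the ultimately Pisot case.

\begin{corollary}
Let $U$ be a regular numeration system that is not ultimately Pisot. There is no computable function $f$ such that every non-invariant set $P\subseteq\N^2$ containing $\bv0$ and recognized by an automaton with $k$ states has a stuck position in $\eint{0}{f(k)}^2$.
\end{corollary}

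\begin{remark}
Our reduction uses one pile to transmit a query and another to perform the addition. We do not know whether Theorem~\ref{the:main} holds for a single pile. Systems with $\inf U_{i+1}/U_i=1$ are not treated here either.
\end{remark}

\end{document}
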